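# A note on biobjective ε-indicator subset selection in linear and sublinear time on sorted input

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the ε-indicator subset selection problem, k out of n nondominated points are chosen to approximate a reference set of m points. For two objectives, the best previous bound is O(N log N) time, where N = m + n. This note gives a deterministic exact algorithm that takes O(min{N, k log k log² N}) time when both sets are stored in sorted arrays. The running time is thus linear for every k and sublinear for k = o(N/log³ N). We also show that Ω(k log(n/k)) points must be read when m ≥ k and n ≥ 2k, even by a randomized algorithm. Extensions to unsorted input and to other bottleneck partitioning problems are also given.

*Keywords:* Multiobjective optimization, subset selection, ε-indicator, parametric search, sublinear algorithms

## 1. Introduction

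Many heuristics for multiobjective optimization repeatedly reduce a large set of nondominated points to a small one. The quality of the retained points is often measured by the ε-indicator [1], which is the factor by which they must be scaled in order to weakly dominate a reference set. Since the reduction takes place in every iteration, its cost matters. It is natural to ask whether this cost has to grow with the number of available points, or mainly with the number of points retained.

Consider two objectives, n candidate points, m reference points and a subset of size k, and let N = m + n. Ponte et al. [2] solve the problem in O(mn log N) time. Vaz et al. [3] prove that algorithm correct and, for sorted sets, improve the bound to O(mn + m² log n) if m < n and to O(m(n + log m) log n) if m > n. Bringmann et al. [4] give a randomized O(n log n + m log m)-time algorithm based on a greedy feasibility test. To our knowledge, this is the best bound so far, also for sorted input.

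More is known about the related problem of cutting a sequence of n items into k intervals so that the largest interval cost is minimized. Frederickson [5, 6] solves it in linear time for additive costs. Nicol's search [7], which extends to monotone costs [8], needs O(k² log² n) cost evaluations, and Han et al. [9] use a recursive search to obtain O(n + k^{1+δ}) time for any fixed δ > 0. These bounds do not carry over directly, because the cost of an interval of reference points has to be found by a search among the candidate points.

This note gives two deterministic algorithms for the biobjective problem on sorted arrays. The first one is the main contribution. It takes O(k log k log² N) time, which is optimal up to a polylogarithmic factor for m ≥ k, and it also lowers the bound for monotone interval costs from O(k² log² n) to O(k log k log² n). The second one follows Frederickson's strategy of making successive feasibility tests cheaper, and takes O(N) time for every k.

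## 2. Notation and the greedy test

Let A = {a₁, …, a_n} and B = {b₁, …, b_m} be two sets of mutually nondominated points in ℝ²_{>0}, with both objectives maximized. As in [3], each set is indexed by increasing first coordinate, and hence by decreasing second coordinate. Let ε(a, b) = max{b¹/a¹, b²/a²} and

$$I_\epsilon(A',B)=\max_{b\in B}\ \min_{a\in A'}\ \epsilon(a,b). \tag{1}$$

Given 1 ≤ k ≤ n, the problem is to find a subset that attains

$$\epsilon^*=\min\{I_\epsilon(A',B) : A'\subseteq A,\ |A'|=k\}. \tag{2}$$

Unless stated otherwise, A and B are already in memory as sorted arrays. Array accesses, arithmetic operations and comparisons take constant time. In time bounds, log z stands for max{1, log₂ z}. Our main result is the following.

**Theorem 2.1.** *For two objectives and sorted arrays A and B, Problem (2) can be solved deterministically*

*(a) in O(k log k log² N) time with O(k) additional space, and*

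*(b) in O(N) time.*

Given a real λ ≥ 0, we say that a *covers* b if ε(a, b) ≤ λ. We use two matrices, which are never built explicitly:

$$c(i,j)=b^2_{i+1}/a^2_j \quad (0\le i<m,\ 1\le j\le n),\qquad c(m,j)=0,$$

$$c'(j,i)=b^1_i/a^1_j \quad (1\le j\le n,\ 1\le i\le m),\qquad c'(0,i)=\infty .$$

Both have nondecreasing rows and nonincreasing columns. Let

$$f_\lambda(i)=|\{j: c(i,j)\le\lambda\}|,\qquad g_\lambda(j)=|\{i: c'(j,i)\le\lambda\}|.$$

These functions are nondecreasing in their argument and in λ, and

$$a_j \text{ covers } b_i \iff j\le f_\lambda(i-1)\ \text{ and }\ i\le g_\lambda(j). \tag{3}$$

The greedy test (compare [4]) starts at x₀ = 0 and sets x_t = f_λ(x_{t−1}) for odd t and x_t = g_λ(x_{t−1}) for even t. The odd terms are indices of selected points, and the even terms count covered reference points.

It is convenient to work with a more general object. A *chain* with K *layers* consists of integers s₀ = 0 and 1 ≤ s₁, …, s_K ≤ N, together with matrices c_t(i, j) ∈ [0, ∞] for 1 ≤ t ≤ K, 0 ≤ i ≤ s_{t−1} and 1 ≤ j ≤ s_t. Each matrix has nondecreasing rows and nonincreasing columns, and each entry can be computed in constant time. We set

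$$x_0(\lambda)=0,\qquad x_t(\lambda)=|\{j: c_t(x_{t-1}(\lambda),j)\le\lambda\}|. \tag{4}$$

A value λ is *feasible* if x_K(λ) = s_K. We assume that a feasible value exists and denote the smallest one by λ\*. The greedy test is the chain with K = 2k that alternates between c and c′.

By induction on t, each x_t is a nondecreasing, right-continuous step function of λ. Its left limit x_t(β⁻), for 0 < β ≤ ∞, satisfies (4) with x_{t−1}(β⁻) in place of x_{t−1}(λ) and "< β" in place of "≤ λ". In both cases, x_t is obtained from x_{t−1} by one binary search.

## 3. Correctness

We first verify that Problem (2) reduces to finding λ\*. We then prove the property of chains on which the first algorithm rests.

**Proposition 3.1.** *For the greedy test, x_{2k}(λ) = m if and only if λ ≥ ε\*. In that case, the points of A with indices x₁, x₃, …, x_{2k−1} cover B.*

*Proof.* Since x₀ = 0 ≤ x₂ and both maps are nondecreasing, the even terms are nondecreasing, and so are the odd terms. Let x_{2t} < i ≤ x_{2t+2} and j = x_{2t+1}. Then j = f_λ(x_{2t}) ≤ f_λ(i − 1) and i ≤ g_λ(j). Hence j ≥ 1, and a_j covers b_i by (3). If x_{2k} = m, the stated points therefore cover B. They can be completed arbitrarily to k distinct points, so λ ≥ ε\*.

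Now suppose that x_{2k} < m and that A′ covers B. For t = 0, …, k, let a_{j_t} ∈ A′ cover the reference point with index x_{2t} + 1. By (3), j_t ≤ x_{2t+1} and

$$x_{2t}<g_\lambda(j_t)\le x_{2t+2}.$$

Thus g_λ(j₀) < ⋯ < g_λ(j_k), and |A′| ≥ k + 1. □

In the following, an *interval* is a set I = [α, β) with 0 ≤ α < β ≤ ∞. The *width* of layer t on I is

$$w_t(I)=x_t(\beta^-)-x_t(\alpha).$$

Its *rank* is ρ_t(I) = ⌈log₂(w_t(I) + 1)⌉, the number of binary digits of the width. The layer is *active* on I if w_t(I) > 0; otherwise x_t is constant on I. For a set T of layers and an interval J ⊆ I, the *gain* of J is

$$G_{I,T}(J)=\sum_{t\in T}\bigl(\rho_t(I)-\rho_t(J)\bigr).$$

Every term is nonnegative, and the gain cannot decrease when J shrinks.

**Proposition 3.2.** *If all layers in T are active on I, and J, J′ ⊆ I are disjoint intervals, then G_{I,T}(J) + G_{I,T}(J′) ≥ |T|.*

*Proof.* Let t ∈ T and ρ = ρ_t(I) ≥ 1. Since x_t is nondecreasing, w_t(J) + w_t(J′) ≤ w_t(I) < 2^ρ. One of the two widths is therefore below 2^{ρ−1}, and its rank is at most ρ − 1. Summing over T gives the claim. □

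## 4. Algorithmic improvements

Both algorithms are parametric searches in the sense of Megiddo [10]. They maintain an interval [α, β) with α < λ\* ≤ β. To *test* a value γ ∈ (α, β) is to set β = γ if γ is feasible, and α = γ otherwise.

### 4.1. Interval splitting

Confining each x_t between its values at the two current bounds is an idea used by Pınar and Aykanat [11]. The difficulty is that a test runs through all active layers, but may lower the rank of only one. We therefore look for two test values that, whatever the outcome, lower the sum of the ranks by a constant fraction of the number of active layers. Tests are postponed while these values are sought, which is similar in spirit to tentative prune-and-search [12].

A *table* of length D for I lists the first D active layers of I in increasing order. With each listed layer t, it stores the least and greatest values of x_{t−1} and of x_t on I. Layer t − 1 is then either listed or has a known constant value. Hence, for any λ ∈ I, the values x_t(λ) of all listed layers can be computed in O(D log N) time, and the same holds for left limits.

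For an interval J ⊆ I, we can thus compute in O(D log N) time its gain on the listed layers, as well as the table of those listed layers that remain active on J. These are the first active layers of J, because a layer that is inactive on I is inactive on J.

**Proposition 4.1.** *Let d be a power of two, and let T be a table of length 2d − 1 for I. In O(d log d log N) time and O(d) space, I can be partitioned into at most three intervals J, each with G_{I,T}(J) ≥ d.*

*Proof.* We use induction on d. Let I = [α, β).

If d = 1, then T consists of the first active layer t, so x_{t−1} has a constant value i on I. Let p = x_t(α), q = x_t(β⁻), j = ⌈(p + q)/2⌉ and γ = c_t(i, j). Since p < j ≤ q, we have α < γ < β. Moreover, x_t ≤ j − 1 on [α, γ) and x_t ≥ j on [γ, β). On both intervals the width is at most ⌊(q − p)/2⌋, so the rank drops.

Now let d ≥ 2. Call an interval J ⊆ I *heavy* if G_{I,T}(J) ≤ d − 1. The interval I is heavy. By Proposition 3.2 and |T| = 2d − 1, no two disjoint intervals are both heavy. We proceed in three steps.

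- *Step 1 (First split).* Apply the procedure with parameter d/2 to I and the first d − 1 layers of T. This gives at most three intervals, each with gain at least d/2. Compute their gains on T. At most one of them is heavy.

- *Step 2 (Second split).* Suppose that one of them, J, is heavy. Each layer of T that is inactive on J contributes at least 1 to the gain of J, so at least d layers of T are active on J. Apply the procedure with parameter d/2 to J and the first d − 1 of these layers. Each resulting interval J′ satisfies

$$G_{I,T}(J')=G_{I,T}(J)+G_{J,T}(J')\ge d/2+d/2=d.$$

- *Step 3 (Merge).* We now have a partition of I into intervals J₁, …, J_ℓ, from left to right, where ℓ ≤ 5 and none is heavy. Let h be the least index such that J₁ ∪ ⋯ ∪ J_h is heavy. It exists because I is heavy, and h ≥ 2. Return

$$J_1\cup\dots\cup J_{h-1},\qquad J_h,\qquad J_{h+1}\cup\dots\cup J_\ell,$$

omitting the last set if it is empty.

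The first returned interval is not heavy by the choice of h, and the second is not heavy by construction. The third is not heavy because it is disjoint from the heavy interval J₁ ∪ ⋯ ∪ J_h.

Apart from at most two recursive calls, the procedure computes a constant number of gains and tables. Its time satisfies S(d) ≤ 2S(d/2) + O(d log N), so S(d) = O(d log d log N). The tables on the recursion stack have total length O(d). □

### 4.2. Sublinear search

**Proposition 4.2.** *The smallest feasible value of a chain with K layers can be found deterministically in O(K log K log² N) time and O(K) space.*

*Proof.* If 0 is feasible, return it. Otherwise, start with I = [α, β) = [0, ∞) and build the table of all its active layers in O(K log N) time. We maintain α < λ\* ≤ β and repeat the following.

If layer K is inactive on I, then x_K(λ) = x_K(α) < s_K for every λ ∈ I. Hence λ\* = β, and we stop.

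Otherwise, let D ≥ 1 be the number of active layers, and let d be the largest power of two with 2d − 1 ≤ D. Then D < 4d. Split I by Proposition 4.1, using the first 2d − 1 entries of the table. Decide the feasibility of the at most two cut points, which takes O(D log N) time since layer K is in the table. Replace I by the part [α′, β′) with α′ < λ\* ≤ β′, and update the table in O(D log N) time.

This iteration takes O(d log K log N) time and decreases Σ_t ρ_t(I) by at least d. That sum is nonnegative and is initially O(K log N). The values of d therefore add up to O(K log N), which gives the bound. □

*Proof of Theorem 2.1(a).* By Proposition 3.1, ε\* = λ\* for the greedy test. Find this value by Proposition 4.2 with K = 2k. One more run of the test gives, in O(k log N) time, a sorted list of at most k indices whose points cover B. Complete it with the smallest unused indices in O(k) time. □

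### 4.3. Staircase tracing

We turn to part (b). The plan is that of Frederickson [5, 6]: settle the short steps of the greedy test first, and skip settled steps by path compression. Here the steps alternate between two matrices, and we measure their length from a baseline.

The baseline is λ₀ = I_ε(A, B) ≤ ε\*, the lower bound of [2]. It can be computed in O(N) time. Indeed, as j grows, ε(a_j, b_i) decreases while a_j¹/a_j² ≤ b_i¹/b_i² and increases afterwards [3], and the turning points for all i are found by merging these two sorted lists of ratios.

For a given λ, linear scans compute all values of f_λ and g_λ, and hence run the greedy test, in O(N) time. If λ₀ is feasible, we are done. Otherwise, we start with [α, β) = [λ₀, ∞). The subscript 0 will refer to λ₀. Since A covers B at λ₀, (3) gives

$$g_0(f_0(i))>i\qquad(0\le i<m). \tag{5}$$

Call the rows of c and c′ *nodes*, and call row m of c *terminal*. For λ ≥ λ₀, the *successor* of a nonterminal row i of c is row f_λ(i) of c′. The successor of row j of c′ is row g_λ(j) of c. The *excess* of these nodes is f_λ(i) − f₀(i) and g_λ(j) − g₀(j), respectively.

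By (5), following successors always leads to the terminal node without repeating a node. The *walk* of λ is the sequence x₀, x₁, … of nodes obtained in this way from row 0 of c. The value λ is feasible exactly when its walk has at most 2k steps.

**Proposition 4.3.** *For λ ≥ λ₀, the excesses of the nonterminal nodes on the walk of λ add up to at most N.*

*Proof.* Set x_{−1} = 0 and let x_{2t} < m. By (5),

$$g_0(x_{2t-1})\le x_{2t}<g_0(f_0(x_{2t})),$$

so x_{2t−1} < f₀(x_{2t}). The excess of x_{2t} is thus at most x_{2t+1} − x_{2t−1}. Similarly, g₀(x_{2t+1}) ≥ g₀(f₀(x_{2t})) > x_{2t}, so the excess of x_{2t+1} is at most x_{2t+2} − x_{2t}. The two sums telescope to at most n and m. □

We describe the next construction for c. It is applied in the same way to c′, with g in place of f and with m and n exchanged. Note that f_λ(m) = n and, by (5), g_λ(n) = m.

The *staircase* of λ is the lattice path from (0, 0) to (m, n) that moves from (i, j) to (i, j + 1) if j < f_λ(i), and to (i + 1, j) otherwise. Each move is decided by the comparison c(i, j + 1) ≤ λ, where entries beyond the last column count as ∞. A negative answer, including the one at (m, n), reveals that f_λ(i) = j.

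For a *position* s ∈ {0, …, N}, let y_λ(s) be the column reached after s moves, and let o_λ(s) = y_λ(s) − y₀(s) ≥ 0. We precompute y₀ in O(N) time and use three facts.

1. For y₀(s) < j ≤ min{s, n}, we have y_λ(s) ≥ j if and only if c(s − j, j) ≤ λ. This holds because the staircase enters column j in the first row i with f_λ(i) ≥ j. Hence exponential search finds y_λ(s) with O(log(o_λ(s) + 2)) comparisons.
2. We have |o_λ(s + 1) − o_λ(s)| ≤ 1, since each move raises the column by 0 or 1.
3. The value f_λ(i) is revealed at position s = i + f_λ(i), and o_λ(s) is at most the excess of row i. Indeed, y_λ(s) = f_λ(i) and y₀(s) ≥ y₀(i + f₀(i)) = f₀(i).

A comparison "γ ≤ λ?" can be *answered* if γ ∉ (α, β). The answer is yes if γ ≤ α and no if γ ≥ β. It is valid for every λ ∈ [α, β), and it stays valid as the interval shrinks.

For each matrix and each position s, we start a process called a *tracer*, which has two phases.

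- *Search phase.* If s = 0, this phase is skipped. Otherwise, let 2^h be the largest power of two that divides s. The tracer runs the exponential search for y_λ(s), and stops if ⌊2^{h/2}⌋ comparisons do not suffice.
- *Tracing phase.* The tracer follows the staircase from position s. It stops when its position exceeds N or has already been *claimed*. Otherwise, it claims the position, asks the comparison for the next move, and advances once it has the answer. If the answer reveals the successor of a node, that node becomes *resolved*.

The search phases ask O(Σ_h (N/2^h) 2^{h/2}) = O(N) comparisons. The tracing phases also ask O(N), since each position of each matrix is claimed at most once.

The tracers run in rounds r = 1, 2, …, and a few comparisons may be left waiting, as in Cole's technique [13]. In round r, collect the pending value of every running tracer. Then test the median of the collected values that still lie in (α, β). Do this r times, or until no such value remains. Finally, answer every collected comparison that can be answered. The tracers of the other comparisons are *delayed* in round r.

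Each test at least halves the number of collected values in (α, β). Therefore, at most a fraction 2^{−r} of the running tracers is delayed in round r. With linear-time selection [14], the work in a round, apart from the tests, is proportional to the number of running tracers. At least half of them receive an answer, so this work is O(N) in total.

**Proposition 4.4.** *After r rounds, the walk of any λ in the current interval contains O(N/(r + 1)⁵) unresolved nonterminal nodes.*

*Proof.* We may assume that r exceeds a sufficiently large constant. By Proposition 4.3, at most N/r⁵ nodes of the walk have excess greater than r⁵. We count the unresolved nodes of excess at most r⁵, for one matrix at a time.

Call a position *late* if some tracer was delayed there, in either phase, in one of the rounds ⌈r/2⌉, …, r. There are O(N 2^{−r/2}) late positions. Let L be the power of two with r/16 < L ≤ r/8.

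Consider a node of excess at most r⁵. Let s be the position at which its successor is revealed, and let s′ be the largest multiple of L with s′ ≤ s. By Facts 2 and 3, o_λ(s′) ≤ r⁵ + L. All answers given so far are valid for λ. Hence the search phase of the tracer started at s′ needs O(log r) comparisons. This is at most ⌊√L⌋ for large r, so that search succeeds.

Suppose that none of s′, …, s is late, and consider the rounds ⌈r/2⌉, …, r, of which there are at least 4L. After at most L of them, position s′ has been claimed by some tracer. From then on, once a position in {s′, …, s} is claimed, its comparison is answered by the end of the next round, and the following position, if there is one, is then claimed. After at most L further rounds, the comparison at s has been answered and the node is resolved.

Distinct nodes of a matrix have distinct positions s, and a late position affects at most L of them. Thus only O(rN 2^{−r/2}) = O(N/r⁵) nodes of excess at most r⁵ are unresolved. □

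### 4.4. Path compression

It remains to perform the tests. When a nonterminal node becomes resolved, it receives a pointer to its successor, labelled with a step count of 1. The pointers form a forest whose roots are the unresolved nodes and the terminal node. A *find* follows pointers from a node to its root. It then redirects all nodes that it passed to that root and updates their step counts.

To test λ ∈ (α, β), start at row 0 of c and perform a find. If the root is not terminal, compute its successor by exponential search from its baseline successor, and continue from there in the same way. This yields the number of steps of the walk.

Suppose that the walk contains u ≥ 1 unresolved nonterminal nodes. The test then performs u + 1 finds, whose paths are node-disjoint. By Proposition 4.3 and the concavity of the logarithm, its exponential searches take O(u log(2 + N/u)) time. If u = 0, the test consists of a single find.

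**Proposition 4.5.** *If the τ-th test performs q_τ finds, then all finds together take O(N + Σ_τ τ q_τ) time.*

*Proof.* Fix τ and let Q_τ = Σ_{σ≥τ} q_σ. Consider the forest F that consists of the pointers present just before test τ, together with the initial pointers of the nodes resolved later. Let S_τ contain

- the first and last nodes of all finds from test τ onwards, and
- every node of F that has at least two children whose subtrees contain such a first node.

Then |S_τ| ≤ 3Q_τ. From test τ onwards, every pointer leads to an ancestor in F. Moreover, it either is an edge of F or leads to the last node of one of these finds.

Let v ∉ S_τ be visited by one of these finds. The find does not start at v, so it enters v along an edge of F, from a child v′ whose subtree contains the first node of the find. Only one child of v has a first node in its subtree. Since the find does not end at v, it redirects the pointer of v′ to a proper ancestor of v. Hence v is never visited again.

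It follows that a node that is visited in test τ and also later belongs to S_τ. A node is visited at most once per test, so the total number of visits is at most

$$(N+2)+\sum_\tau |S_\tau|\le (N+2)+3\sum_\tau \tau\, q_\tau. \qquad\square$$

*Proof of Theorem 2.1(b).* Run R = Θ(N^{1/5}) rounds, with the constant chosen so that the bound of Proposition 4.4 is below 1 for r = R. Every nonterminal node on the walk of α is then resolved. Hence all λ ∈ [α, β) have the same walk and are infeasible, so ε\* = β. Proposition 3.1 gives an optimal subset in O(N) further time.

Round r ≤ R contains at most r tests, each with index τ ≤ r². By Proposition 4.4, each of them performs O(N/r⁵) finds and spends O((N/r⁵) log r) time on exponential searches. By Proposition 4.5, all tests together take time

$$O\Bigl(N+\sum_{r\ge1} r\,(r^2+\log r)\,\frac{N}{r^5}\Bigr)=O(N).$$

The remaining work is O(N) by Section 4.3. □

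### 4.5. Discussion

Table 1 compares the bounds. Running the better of the two algorithms gives O(min{N, k log k log² N}) time. In particular, the case B = A discussed in [3] takes O(min{n, k log k log² n}) time. The algorithm of Sections 4.3 and 4.4 has large hidden constants, and we make no claim about its speed in practice.

| Algorithm | Time complexity |
|---|---|
| Ponte et al. [2] | O(mn log N) |
| Vaz et al. [3], m < n | O(mn + m² log n) |
| Vaz et al. [3], m > n | O(m(n + log m) log n) |
| Bringmann et al. [4], randomized | O(n log n + m log m) |
| Interval splitting | O(k log k log² N) |
| Staircase tracing + path compression | O(N) |

Table 1: Time complexities for two objectives and sorted input

The dependence on k cannot be improved by more than logarithmic factors.

**Proposition 4.6.** *Let m ≥ k and n ≥ 2k. Any algorithm that returns an optimal subset with probability at least 2/3 reads Ω(k log(n/k)) points of A in the worst case, even if A and B are sorted.*

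*Proof.* All points will have the form P(z) = (2^z, 2^{−z}). They are mutually nondominated, and ε(P(z), P(z′)) = 2^{|z−z′|}. Let s = ⌊n/k⌋ ≥ 2 and z_t = 4st. The set B consists of P(z₁), …, P(z_k) and m − k further fixed points with z ∈ (z₁, z₁ + 1/2].

For each (h₁, …, h_k) ∈ {1, …, s}^k, let A consist of k blocks of s points, followed by n − ks fixed points with z > 4s(k + 1). The j-th point of block t is P(z_t + δ), where

$$\delta=\begin{cases} j-s-1 & \text{if } j<h_t,\\ j/(4s) & \text{if } j=h_t,\\ j & \text{if } j>h_t.\end{cases}$$

This array is sorted. Choosing point h_t from each block t gives an indicator value of at most √2. Any other subset of size k misses one of these points. It then has no point with |z − z_t| < 2 for that t, and its value is at least 4. Thus the s^k instances have unique and pairwise different optimal subsets.

Each array entry takes at most three values over these instances. A deterministic algorithm that reads at most q entries of A therefore has at most 3^q different outputs. For a randomized algorithm, some fixed choice of the random bits succeeds on at least 2/3 of the instances. Hence 3^q ≥ (2/3)s^k, and the claim follows. □

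For example, if m = n and k ≤ n^{1−δ} for a fixed δ > 0, the upper and lower bounds differ by a factor of O(log k log n). We leave open whether O(k log(N/k)) time can be achieved.

## 5. Extensions

The sublinear algorithm reads few points, so unsorted input only has to be sorted partially. We use the deferred sorting idea of Karp et al. [15].

**Proposition 5.1.** *If the biobjective nondominated sets A and B are given in arbitrary order, Problem (2) can be solved deterministically in O(N(log k + log log N)) time.*

*Proof.* If k > √N, sort both sets and apply Theorem 2.1(b). Otherwise, run the algorithm of Theorem 2.1(a), which requests q = O(k log k log² N) points by their index in sorted order. Serve each request by descending a binary tree of median partitions, and partition a tree node only when it is first reached. The nodes partitioned at depth h have total size O(min{N, qN/2^h}). The total time is therefore O(N log q + q log N) = O(N(log k + log log N)). □

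Proposition 4.2 uses only the monotonicity of the matrices, so it applies to other problems as well.

**Proposition 5.2.** *The following problems can be solved deterministically in O(k log k log² n) time.*

*(i) Partitioning a sequence of n items into at most k intervals so as to minimize the largest interval cost, when costs are finite, nonnegative, nondecreasing under inclusion and computable in constant time.*

*(ii) Choosing k points from a sorted array of n mutually nondominated points in the plane so as to minimize the largest Euclidean distance from a point of the array to its nearest chosen point.*

*Proof.* For (i), take K = k and s_t = n for t ≥ 1. Let c_t(i, j) be the cost of items i + 1, …, j if j > i, and 0 otherwise. By induction, x_t(λ) is the length of the longest prefix that can be cut into at most t intervals of cost at most λ. Hence λ\* is the optimal value, and the numbers x_t(λ\*) give the cuts.

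For (ii), let A = B = {p₁, …, p_n}. Set c(i, j) = ‖p_{i+1} − p_j‖ if j > i + 1, and 0 otherwise. Set c′(0, i) = ∞ and, for j ≥ 1, set c′(j, i) = ‖p_j − p_i‖ if i > j, and 0 otherwise. Both coordinates are monotone along the array, so these matrices have nondecreasing rows and nonincreasing columns. Equivalence (3) holds when covering means being within distance λ. The proof of Proposition 3.1 then applies unchanged, and Proposition 4.2 gives the bound. □

Part (i) improves the O(k² log² n) bound of [7, 8]. It also improves the same bound for one-dimensional k-center range queries [16], since the cost of an interval of sorted points is its length. Part (ii) improves the O(k² log³ n) bound reported in [17]. For k = o(n/log³ n), it is also faster than the O(n log n)-time algorithm given there.

All of these results rely on the linear order of a biobjective nondominated set. With three or more objectives, the points that cover a reference point need not be consecutive in any common order [3], and our algorithms do not apply.
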